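\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\algtext*{EndIf}\algtext*{EndFor}\algtext*{EndProcedure}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\proj}{\mathrm{Proj}_\Theta}
\newcommand{\publish}{f_{\mathrm{publish}}}
\newcommand{\init}{\theta_{\mathrm{init}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Sketch-to-Delete:\\ Tight Dimension-Dependent Gradient Bounds for Machine Unlearning}
\author{Claude}
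\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate a strongly convex model can be kept under an unbounded sequence of additions and deletions, when each update may use $q$ gradient computations and each published model must be $(\epsilon,\delta)$-indistinguishable from a retrained one. For smooth losses with Lipschitz Hessians on $n$ points in dimension $d$, the main theorem of Neel, Roth and Sharifi-Malvajerdi needs $q\ge n$, and its error bound is never below $n^{-4/3}$. For the same losses, constant $\epsilon$, $d\ge3$ and sublinear $q$, we show that the optimal error is
\[
\tilde\Theta\left(\frac1n\min\left\{\frac1q,\ \frac{d}{q^3},\ \frac{d^2}{q^4}\right\}\right).
\]
In particular, $\tilde O(n^{1/3})$ gradients per update suffice for error $d/(\epsilon n)^2$ in every dimension. Our main algorithm keeps Gaussian sketches of old Hessians, and uses the sketching error as the noise in a simulated run of noisy gradient descent. The lower bound covers all randomized algorithms with black-box gradient access.
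\end{abstract}

\section{Introduction}

Erasing a person's record does not erase what a model has learned from it. Retraining does, but is too expensive to repeat for every request. \emph{Machine unlearning} \cite{CY15,GGVZ19} asks for a cheaper update whose result is statistically indistinguishable from that of retraining.

Neel, Roth and Sharifi-Malvajerdi \cite{NRS21} studied the steady state of this problem. Additions and deletions arrive indefinitely, each must be served within a budget of gradient computations, and the error may not grow over time. Their main theorem \cite[Theorem 4.5]{NRS21} concerns strongly convex, smooth, Lipschitz losses with Lipschitz Hessians. With at least $n\I$ gradients per update, it gives excess empirical risk
\[
\tilde O\left(\frac{d\exp(-\Omega(\I n^{(4-3\xi)/2}))}{\epsilon^2n^2}+\frac1{n^{\xi}}\right),\qquad 1\le\xi\le4/3 .
\]
Every request thus costs at least as much as a pass over the data. What is the best error that a smaller budget allows?

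\subsection{Our Results and Techniques}

We answer this question up to logarithmic factors. The model is stated in Section~\ref{sec:model}. The regularity parameters of the loss are constants, and $\tilde O$ hides powers of $\Lambda=\Theta(\log(n/\delta\beta))$, where $\beta$ is the probability of exceeding the error bound.

\begin{theorem}[Main]\label{thm:main}
There are constants $C,c>0$ such that the following hold.
\begin{enumerate}
\item For every $d$, every $\epsilon\in(0,1]$ and every $C\Lambda^5\le q\le n$, there is an $(\epsilon,\delta)$-unlearning algorithm that computes at most $q$ gradients on every update and is $(\alpha,\beta)$-accurate with
\[
\alpha=\tilde O\left(\frac1n\min\left\{\frac1q,\ \frac{d}{\epsilon^2q^3},\ \frac{d^2}{\epsilon^2q^4}\right\}\right).
\]
\item Let $d\ge3$, $1\le q\le cn$, $\epsilon\le1$ and $\delta,\beta\le1/20$. For a fixed choice of the regularity parameters, every such algorithm has
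\[
\alpha\ge\frac{c}{n\log n}\min\left\{\frac1q,\ \frac{d}{q^3},\ \frac{d^2}{q^4}\right\}.
\]
\end{enumerate}
\end{theorem}

The first branch comes from a simple merge-and-reduce tree, which we include to complete the curve. Our main contributions are the other two branches, which take over at $q=\sqrt d$, and the lower bound for every $d\ge3$.

The main algorithm can afford a full gradient once per $n/q$ updates, so it knows the gradient at an \emph{anchor} about $1/q$ from the current optimum. We expand the gradient around the anchor. The nonlinear remainder is small and can be tracked by sampling. The linear term needs the Hessian, which is too expensive to recompute that often. We write it as a telescoping sum over older and older anchors, and keep a Gaussian sketch of each term. The resulting gradient estimate has variance about $\min\{d,q\}/(nq^4)$ in each direction.

The usual next step is to add noise whose scale in \emph{each} coordinate exceeds the \emph{norm} of the error. That would lose a factor of $d$. We show instead that the sketching error, completed by a computable amount of fresh noise, can be coupled with an exactly spherical Gaussian of prescribed variance. The two differ, in norm, by about the size of one coordinate. So we let the learning algorithm be noisy gradient descent, and the unlearning algorithm simulates it with the sketching error in the role of the noise. Only the small discrepancy has to be masked.

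For the lower bound, we build many symmetric subproblems and show that the algorithm cannot yet have solved the one that changed last. A retrained model does not know which one that was. Indistinguishability therefore forces it to fail on a constant fraction of them.

\subsection{Related Work}

We use the approximate deletion notion of Ginart et al.\ \cite{GGVZ19} in the sequential form of \cite{NRS21}. Guo et al.\ \cite{GGHM20} and Sekhari et al.\ \cite{SAKS21} delete by a Newton step, with error bounds that grow with the number of deletions. Shang et al.\ \cite{SZZM26} control this accumulation over linearly many deletions in a high-dimensional regime. Doikov and Koloskova \cite{DK26} bound the number of passes over the retained data that a second-order method needs. Ullah et al.\ \cite{UMR21,UA23} obtain exact unlearning from total variation stability, at an expected cost that is a fraction of retraining. Noisy gradient methods are used for unlearning in \cite{CS23,CWCL24}, and adaptive requests are treated in \cite{GJN21,CS23}. Regehr, Kamath and Lowy \cite{RKL26} study the optimal population risk rather than the update cost.

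The closest work on sublinear budgets is by Van Waerebeke et al.\ \cite{VLS26}. Starting from the exact minimizer, their variance-reduced method deletes one point with $q$ gradients and error $\tilde O(d/(\epsilon^2n^2q))$. Our bound is smaller when $q\gg\sqrt n$, even for one request. For small $q$ and $d$, our lower bound shows that their rate cannot be sustained over long sequences. Mavrothalassitis et al.\ \cite{MSDC24} track the minimizer under $n$ insertions with $\tilde O(n\alpha^{-1/3}+\alpha^{-1/2})$ gradients in total. They give no deletion guarantee, and their lower bound is for linear-span methods.

Several of our ingredients are borrowed. The tree combines merge-and-reduce \cite{BS80} with linear gradient corrections as in \cite{SSZ14}. The main algorithm uses recursive gradient estimates \cite{NLST17}, exact and sketched Hessians as control variates \cite{GLB18}, lazy Hessians \cite{DCJ23}, multilevel sampling \cite{Gil08}, the Gaussian directional estimator \cite{NS17}, and rebuilding in the background \cite{Ove83}. That a sketch can supply privacy noise is an idea of Blocki et al.\ \cite{BBDS12}; see \cite{GRS25} for its limits with zeroth-order estimators. Conditioning a Gaussian matrix on adaptive matrix--vector products is a standard lower bound tool \cite{SER18}.

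\subsection{Summary of Results}

\begin{table}[t]
\centering
\def\arraystretch{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
method & gradients per update & accuracy & optimal for\\
\hline
Perturbed GD \cite{NRS21} & $n\I$ & $de^{-\Omega(\I)}/(\epsilon n)^2$ & \\
Distributed GD \cite{NRS21} & $\ge n\I$ & $de^{-\Omega(\I n^{(4-3\xi)/2})}/(\epsilon n)^2+n^{-\xi}$ & \\
\hline
Tree (Thm.~\ref{thm:tree}) & $q$ & $1/(nq)$ & $q\le\sqrt d$\\
Sketch (Thm.~\ref{thm:sketch}) & $q$ & $d/(\epsilon^2nq^3)$ & $\sqrt d\le q\le d$\\
Sketch (Thm.~\ref{thm:sketch}) & $q$ & $d^2/(\epsilon^2nq^4)$ & $q\ge d$\\
\hline
\end{tabular}
\caption{Steady-state tradeoffs, without logarithmic factors. Optimality is for constant $\epsilon$ and $q\le cn$.}
\label{table}
\end{table}

Table~\ref{table} compares the bounds. For constant $\epsilon$, the error floor $n^{-4/3}$ of the main theorem of \cite{NRS21} is reached with $\tilde O(\min\{n^{1/3},\,d^{1/3}n^{1/9},\,d^{1/2}n^{1/12}\})$ gradients per update. For any $\epsilon\le1$, the error $d/(\epsilon n)^2$ that their basic method attains with $n$ gradients is reached with $\tilde O(\min\{n^{1/3},(dn)^{1/4}\})$. Our budgets hold with probability one and do not grow with the index of the update. The minimizers may lie on the boundary of the parameter set.

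As in their main theorem, updates are non-adaptive, secret state is allowed, and indistinguishability concerns one round at a time. We add the assumption that the dataset never has more than $2n$ points. We do not determine the optimal dependence on $\epsilon$ or on the condition number. Remark~\ref{rem:cost} gives the memory and initialization costs.

\section{Model and Preliminaries}\label{sec:model}

A dataset is a multiset of points. An update $u_i$ adds or deletes one point $z_i$, turning $\D_{i-1}$ into $\D_i$. The update sequence is fixed in advance and may be infinite. A learning algorithm $\A$ maps $\D_0$ to a secret output $\hat\theta_0$ and a state. In round $i$, the unlearning algorithm $\R_\A$ receives $u_i$, modifies the state, and produces $\hat\theta_i$. The published model is $\tilde\theta_i=\publish(\hat\theta_i)\in\Theta$, where $\publish$ is a randomized map with no access to the data.

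We write $X\approx_{\epsilon,\delta}Y$ if $\Pr[X\in S]\le e^\epsilon\Pr[Y\in S]+\delta$ for every measurable $S$, and likewise with $X$ and $Y$ exchanged.

\begin{definition}[$(\epsilon,\delta)$-unlearning \cite{NRS21}]
$\R_\A$ is an $(\epsilon,\delta)$-unlearning algorithm if $\tilde\theta_i\approx_{\epsilon,\delta}\publish(\A(\D_i))$ for every $\D_0$, every update sequence and every $i\ge1$.
\end{definition}

\begin{assumption}
There is a public $n\ge2$ such that $n_i=|\D_i|$ lies in $[n/2,2n]$ for all $i\ge0$.
\end{assumption}

\subsection{Learning Framework: ERM}

The set $\Theta\subseteq\Real^d$ is closed and convex with nonempty interior, and $\init\in\Theta$ is fixed. Each point $z$ has a loss $f_z:\Theta\to\Real$. Let $f_\D$ be the average loss over $\D$, and let $\theta_i^*$ minimize $f_{\D_i}$ over $\Theta$. Norms are Euclidean norms or operator norms.

\begin{definition}[Accuracy and budget]
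The pair $(\A,\R_\A)$ is $(\alpha,\beta)$-accurate if $\Pr[f_{\D_i}(\tilde\theta_i)-f_{\D_i}(\theta_i^*)>\alpha]<\beta$ for every $\D_0$, every update sequence and every $i\ge0$. The algorithms access the loss only by querying $\nabla f_z(\theta)$, for $\theta\in\Theta$ and a point $z$ they have received. $\R_\A$ has budget $q$ if it never makes more than $q$ queries in one round.
\end{definition}

Real arithmetic and the projection $\proj$ are exact.

\subsection{Loss Function Properties}

\begin{assumption}\label{ass:loss}
Every $f_z$ is twice differentiable, with $\norm{\nabla f_z}\le L$ and $mI\preceq\nabla^2f_z\preceq MI$ on $\Theta$, where $m>0$. Its Hessian is $G$-Lipschitz.
\end{assumption}

It follows that $\Theta$ has diameter $D\le2L/m$. Constants, including those in $O(\cdot)$, depend only on $m,M,L,G$. For $\delta,\beta\in(0,1/2]$ put $\Lambda=C_0\log(n/\delta\beta)$. ``With high probability'' means except with probability $O(n^2e^{-\Lambda})$. Each of our proofs takes a union bound over $O(n^2)$ events of probability $O(e^{-\Lambda})$. We choose $C_0$ last, so that the total is below $\delta\beta/2$.

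\subsection{Strong Convexity and Sensitivity}

\begin{lemma}[Sensitivity \cite{NRS21}]\label{lem:sens}
For every $i\ge1$, $\norm{\theta_i^*-\theta_{i-1}^*}\le4L/(mn)$.
\end{lemma}

\subsection{Convergence Results for Gradient Descent}

The next lemma is standard; a proof is in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:gd}
Suppose $\mu I\preceq\nabla^2F\preceq\eta^{-1}I$ on $\Theta$. Let $\gamma=1-\eta\mu$ and let $\theta^*$ minimize $F$ over $\Theta$. The map $y\mapsto y-\eta\nabla F(y)$ is $\gamma$-Lipschitz on $\Theta$. For $y\in\Theta$ and any vector $b$, the point $y^+=\proj(y-\eta(\nabla F(y)+b))$ satisfies
\[
\norm{y^+-\theta^*}\le\gamma\norm{y-\theta^*}+\eta\norm b,\qquad
F(y^+)-F(\theta^*)\le\frac{\norm{y-\theta^*}^2}{2\eta}+\frac\eta2\norm b^2 .
\]
\end{lemma}

\section{Basic Merge-and-Reduce Descent}\label{sec:tree}

Our first algorithm places the data at the leaves of a binary tree. Each node summarizes the data below it by about $k$ reweighted points and a linear term. It passes a random half of its points to its parent, with a linear correction that preserves the gradient at its own approximate minimizer. An update changes only one path.

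The tree is complete, of height $H=\lfloor\log_2(n/k)\rfloor$. Each point $z$ independently receives a \emph{label}: a uniform leaf and fair bits $\chi_{z,0},\dots,\chi_{z,H-1}$. Copies of a point get separate labels, and a deletion removes a uniformly chosen copy. For a node $v$ of height $j$, let $\D_v$ be the points below $v$, and define
\[
S_v=\{z\in\D_v:\chi_{z,0}=\dots=\chi_{z,j-1}=1\},\qquad
\Phi_v(\theta)=2^j\sum_{z\in S_v}f_z(\theta)+\ip{\lambda_v}{\theta}.
\]
Call $v$ \emph{regular} if $k/4\le|S_v|\le8k$. The publishing function is the identity.

\begin{algorithm}[h]
\caption{\textbf{Learning} and \textbf{Unlearning} for Merge-and-Reduce Descent}\label{alg:tree}
\begin{algorithmic}[1]
\Procedure{Refresh}{node $v$ of height $j$}
\State $\lambda_v=$ the sum of $\lambda'_{v'}$ over the children $v'$ of $v$; \ $\lambda'_v=\lambda_v$; \ $\theta_v=\init$
\If{$v$ is regular}
\State $\theta_v=$ the result of $O(\log n)$ projected gradient steps on $\Phi_v$ from $\init$, of size $1/(M2^j|S_v|)$
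\State If $j<H$, set $\lambda'_v=\lambda_v+2^j\sum_{z\in S_v}(1-2\chi_{z,j})\nabla f_z(\theta_v)$
\EndIf
\EndProcedure
\State $\A$: label all points, refresh all nodes from the bottom up, and output $\theta_{\rm root}$
\State $\R_\A$: label and insert $z_i$, or remove it; refresh its path from the bottom up, and output $\theta_{\rm root}$
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:gd}, the number of steps can be fixed so that, at every regular node, $\theta_v$ is within $1/n$ of the minimizer of $\Phi_v$ and $\Phi_v(\theta_v)-\min_\Theta\Phi_v=O(1/n)$.

\begin{theorem}[Accuracy, Unlearning, and Computation Tradeoffs]\label{thm:tree}
Let $C\Lambda^3\le k\le n$ for a sufficiently large constant $C$. Algorithm~\ref{alg:tree} satisfies:
\begin{enumerate}
\item Unlearning: $\R_\A$ is a $(0,0)$-unlearning algorithm with budget $O(k\log^2n)$.
\item Accuracy: $(\A,\R_\A)$ is $(\alpha,\beta)$-accurate with $\alpha=O(\Lambda^4/(nk))$.
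\end{enumerate}
\end{theorem}

\begin{proof}
The state is a function of the labelled dataset, and in every round the labels are independent with the same law as in $\A$. An update refreshes $H+1$ nodes at cost $O(k\log n)$ each. This proves the first claim.

Fix a round, with minimizer $\theta^*$. Put $g_z=\nabla f_z(\theta^*)$, $g=\sum_zg_z$, and $E_v=\nabla\Phi_v(\theta^*)-\sum_{z\in\D_v}g_z$. We have $\E|S_v|=n_i2^{-H}\in[k/2,4k]$. By Lemma~\ref{lem:conc}(2), with high probability every node $v$ is regular and satisfies, with $j$ its height,
\begin{equation}\label{eq:treeconc}
\Big\lVert\sum_{z\in\D_v}g_z-2^{j-H}g\Big\rVert=O\big(\sqrt{\Lambda k2^j}\big).
\end{equation}
Call $v$ \emph{good} if it is regular and $\norm{\theta_v-\theta^*}\le c\sqrt{\Lambda/(k2^j)}$, with $c$ chosen below. For a good node other than the root, define
\[
X_v=2^j\sum_{z\in S_v}(2\chi_{z,j}-1)\big(g_z-\nabla f_z(\theta_v)\big),
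\]
and put $X_v=0$ at other nodes. Leaves have $E_v=0$. If both children of a node $p$ are good, then $E_p$ is the sum of $E_v+X_v$ over these children.

Condition on the leaves and on all bits of index below $j$. This fixes $S_v$ and $\theta_v$ at height $j$, while the signs $2\chi_{z,j}-1$ remain independent. Let $p$ have height $j'>j$. The sum of $X_v$ over its descendants of height $j$ has at most $8k2^{j'-j}$ centered terms, each of norm at most $cM\sqrt{\Lambda2^j/k}$. By Lemma~\ref{lem:conc}(1), with high probability all these sums are $O(c\Lambda2^{j'/2})$. Hence, whenever all proper descendants of $p$ are good,
\begin{equation}\label{eq:E}
\norm{E_p}=O(c\Lambda^22^{j'/2})\le\sqrt{\Lambda k2^{j'}},
\end{equation}
provided $C$ is large in terms of $c$.

Let $\theta'$ minimize $\Phi_p$ over $\Theta$. Optimality of $\theta'$ and $\theta^*$ gives $\ip{\nabla\Phi_p(\theta')}{\theta'-\theta^*}\le0\le\ip g{\theta'-\theta^*}$. Strong convexity then yields
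\begin{equation}\label{eq:vi}
\tfrac14mk2^{j'}\norm{\theta'-\theta^*}\le\norm{\nabla\Phi_p(\theta^*)-2^{j'-H}g}.
\end{equation}
By \eqref{eq:treeconc} and \eqref{eq:E}, the right side is $O(\sqrt{\Lambda k2^{j'}})$, with a constant independent of $c$. So $p$ is good if $c$ is large enough. By induction on the height, all nodes are good.

At the root, $\nabla\Phi(\theta^*)=g+E$ with $\norm E=O(\Lambda^2\sqrt{n/k})$. By \eqref{eq:vi}, $s=\theta_{\rm root}-\theta^*$ has norm $O(\Lambda^2/\sqrt{nk})$. Convexity of $\Phi$ gives $\ip gs\le\Phi(\theta_{\rm root})-\Phi(\theta^*)+\norm E\norm s=O(\Lambda^4/k)$. The excess risk is at most $\ip gs/n_i+M\norm s^2/2=O(\Lambda^4/(nk))$.
\end{proof}

\section{Perturbed Sketched Descent}\label{sec:sketch}

We now give the main algorithm. Write $F_i=\frac1n\sum_{z\in\D_i}f_z$. Lemma~\ref{lem:gd} applies to $F_i$ with $\eta=1/(2M)$ and $\gamma=1-m/(4M)$. The learning algorithm is noisy gradient descent, and the publishing function performs its last projection.

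\begin{algorithm}[h]
\caption{$\A$ and $\publish$: \textbf{Learning} and publishing for Perturbed Sketched Descent}\label{alg:learn}
\begin{algorithmic}[1]
\State Input: dataset $\D$. Let $F=\frac1n\sum_{z\in\D}f_z$ and $y_0=\init$
\For{$t=1,\dots,T$}
\State Draw $W_t\sim\N(0,\sigma^2I)$; \ $\hat y_t=y_{t-1}-\eta(\nabla F(y_{t-1})+W_t)$; \ $y_t=\proj(\hat y_t)$
\EndFor
\State Initialize the state described below, and output $\hat\theta=\hat y_T$ \Comment{Secret output}
\State $\publish(\hat\theta)=\proj(\hat\theta+\eta\sigma Z)$, with $Z\sim\N(0,I)$ \Comment{Public output}
\end{algorithmic}
\end{algorithm}

The unlearning algorithm imitates this run using three structures: anchors, trackers and sketches. We describe them with exact Hessian--vector products. Each product is in fact computed from two gradients by a finite difference, and Appendix~\ref{app:sketch} accounts for the error.

Fix an integer $1\le k\le n$ and put $w=\lceil n/k\rceil\le2n/k$. \emph{Epoch} $h$ consists of rounds $hw+1,\dots,(h+1)w$. Rounds $i\le0$ are idle rounds with $\D_i=\D_0$. The learning algorithm builds, with fresh randomness, the structures that are alive at the end of round $0$. A \emph{batch} consists of $k$ independent uniform draws from the current dataset.

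A \emph{table} holds one entry per data point. To build a table over $s$ rounds, we compute in each round the entries of $\lceil2n/s\rceil$ of the points that lack one. Once a table is opened, added points get their entries at once, and the entries of deleted points are erased. The table is therefore complete after $s$ rounds, and stays complete until it is discarded.

\paragraph{Anchors.}
The learning algorithm finds $a_0\in\Theta$ with $\norm{a_0-\theta_0^*}\le1/n$ by noiseless gradient descent. Put $a_h=a_0$ for $h<0$. During each epoch $h\ge0$ we build a table of the gradients $\nabla f_z(a_h)$, and then set
\[
a_{h+1}=\proj\big(a_h-\eta\nabla F_{(h+1)w}(a_h)\big).
\]
This is the basic method of \cite{NRS21}, slowed to one step per epoch. The anchors are deterministic. Lemmas~\ref{lem:sens} and~\ref{lem:gd} give $\norm{a_{h+1}-\theta^*_{(h+1)w}}\le\gamma(\norm{a_h-\theta^*_{hw}}+4Lw/(mn))$. So there is a constant $c_1$ such that, for all $h,h',i$,
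\begin{equation}\label{eq:anchor}
\norm{a_h-\theta_i^*}\le c_1\frac{w+|i-hw|}{n},\qquad \norm{a_h-a_{h'}}=O\Big(\frac{1+|h-h'|}{k}\Big).
\end{equation}

\paragraph{Trackers.}
For an anchor $a$, define the remainders
\[
\rho_z(x)=\nabla f_z(x)-\nabla^2f_z(a)(x-a),\qquad\bar\rho_i(x)=\frac1n\sum_{z\in\D_i}\rho_z(x).
\]
Because the Hessians are Lipschitz,
\begin{equation}\label{eq:rho}
\norm{\rho_z(x')-\rho_z(x)}\le G\max\{\norm{x-a},\norm{x'-a}\}\,\norm{x'-x}.
\end{equation}
Tracker $h$ uses $a=a_h$. It holds a point $x$, and estimates $g$ of $\nabla F_i(x)$ and $r$ of $\bar\rho_i(x)$. It starts at the end of epoch $h$ with $x=a$ and $g=r=\nabla F_{(h+1)w}(a)$. It runs Algorithm~\ref{alg:track} in epochs $h+1$ and $h+2$, with step limit $\zeta=c_2/n$ for a sufficiently large constant $c_2$.

\begin{algorithm}[h]
\caption{Round $i$ of a tracker}\label{alg:track}
\begin{algorithmic}[1]
\State $g\gets g\pm\frac1n\nabla f_{z_i}(x)$; \ $r\gets r\pm\frac1n\rho_{z_i}(x)$ \Comment{$+$ to add, $-$ to delete; skipped if idle}
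\State $p=\proj(x-\eta g)-x$; \ $x'=x+\min\{1,\zeta/\norm p\}\,p$; \ draw a batch $B$
\State $g\gets g+\frac{n_i}{nk}\sum_{z\in B}(\nabla f_z(x')-\nabla f_z(x))$; \ $r\gets r+\frac{n_i}{nk}\sum_{z\in B}(\rho_z(x')-\rho_z(x))$; \ $x\gets x'$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Tracking]\label{lem:track}
After any round $i$ of epoch $h+2$, tracker $h$ has $\norm{x-a_h}=O(1/k)$, and with high probability
\[
\norm{x-\theta_i^*}=O\Big(\sqrt{\frac{\Lambda}{nk}}\Big),\qquad\norm{r-\bar\rho_i(x)}=O\Big(\frac{\sqrt\Lambda}{k^2\sqrt n}\Big).
\]
\end{lemma}

\paragraph{Sketches.}
Let $J=\lfloor\log_2\min\{d,k\}\rfloor$. In epoch $h$, put $h_j=2^j(\lfloor h/2^j\rfloor-2)$ and
\[
A_{z,j}=\nabla^2f_z(a_{h_j})-\nabla^2f_z(a_{h_{j+1}})\quad(0\le j<J),\qquad A_{z,J}=\nabla^2f_z(a_{h_J}).
\]
These symmetric matrices sum to $\nabla^2f_z(a_{h-2})$. If $d\le k$, level $J$ is \emph{exact}: its table stores $A_{z,J}$, which takes $d<2^{J+1}$ products. All other levels, including level $J$ when $d>k$, are \emph{sketched}. At a sketched level, the entry of $z$ consists of fresh independent probes $\xi_{z,j,l,t}\sim\N(0,I)$, for $1\le l\le2^j$ and $1\le t\le T$, and the products $A_{z,j}\xi_{z,j,l,t}$. Every sketched level satisfies
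\begin{equation}\label{eq:A}
\norm{A_{z,j}}=O(2^j/k).
\end{equation}
For $j<J$ this follows from \eqref{eq:anchor} and $|h_j-h_{j+1}|\le6\cdot2^j$. For a sketched level $J$ it follows from $2^J>k/2$.

The matrices at level $j$ depend on $h$ only through $\lfloor h/2^j\rfloor$, so one table serves for $2^j$ epochs. We build it during the preceding $2^j$ epochs, at whose start the required anchors are already known.

The key lemma says that a sketch can be completed to a sample that is almost exactly Gaussian. The error bound does not depend on $d$.

\begin{lemma}[Sketching error as noise]\label{lem:decouple}
Let $v_1,\dots,v_N\in\Real^d$ be fixed, with $\sum_l\norm{v_l}^2\le\tau^2$, and let $\sigma\ge3\sqrt\Lambda\,\tau$. Let $\xi_1,\dots,\xi_N,Z$ be independent $\N(0,I)$ vectors. Put $c_l=\ip{\xi_l}{v_l}$ and
\[
S=\sum_lc_l\xi_l+\Big(\sigma^2-\sum_lc_l^2\Big)_+^{1/2}Z .
\]
Then $S$ can be coupled with $W\sim\N(0,\sigma^2I)$ so that $\norm{S-\sum_lv_l-W}\le11\Lambda^{3/2}\tau$, except with probability $2e^{-\Lambda}$.
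\end{lemma}

\begin{algorithm}[h]
\caption{$\R_\A$: $i$th \textbf{Unlearning} for Perturbed Sketched Descent}\label{alg:unlearn}
\begin{algorithmic}[1]
\State Apply $u_i$, and advance the tables and trackers by one round
\State Let $h$ be the current epoch. Let $a=a_{h-2}$, read $(x,r)$ from tracker $h-2$, and set $y_0=x$
\For{$t=1,\dots,T$}
\State Draw a batch $B_t$ and $Z_t\sim\N(0,I)$
\State $c_{z,j,l}=\frac1{n2^j}\ip{A_{z,j}\xi_{z,j,l,t}}{y_{t-1}-a}$ for $z\in\D_i$, sketched $j$, and $l\le2^j$
\State $S_t=\sum c_{z,j,l}\,\xi_{z,j,l,t}+(\sigma^2-\sum c_{z,j,l}^2)_+^{1/2}Z_t$
\State $Y_t=r+\frac{n_i}{nk}\sum_{z\in B_t}(\rho_z(y_{t-1})-\rho_z(x))+\mathbf 1[d\le k]\,\frac1n\sum_{z\in\D_i}A_{z,J}(y_{t-1}-a)+S_t$
\State $\hat y_t=y_{t-1}-\eta Y_t$; \ $y_t=\proj(\hat y_t)$
\EndFor
\State Output $\hat\theta_i=\hat y_T$ \Comment{Secret output, not used in later rounds}
\end{algorithmic}
\end{algorithm}

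\begin{theorem}[Accuracy, Unlearning, and Computation Tradeoffs]\label{thm:sketch}
Let $1\le k\le n$ and $\epsilon\in(0,1]$. For a sufficiently large constant $C$, set
\[
T=\Big\lceil\frac{3\log n}{\log(1/\gamma)}\Big\rceil,\qquad\omega=\frac1{k^2}\sqrt{\frac{\min\{d,k\}}{n}},\qquad\sigma=\frac{C\Lambda^{5/2}\omega}{\epsilon}.
\]
If $d\sigma^2\le1/(nk)$, then Algorithms~\ref{alg:learn} and~\ref{alg:unlearn} satisfy:
\begin{enumerate}
\item Unlearning: $\R_\A$ is an $(\epsilon,\delta)$-unlearning algorithm with budget $O(k\log^2n)$.
\item Accuracy: $(\A,\R_\A)$ is $(\alpha,\beta)$-accurate with
\[
\alpha=O(\Lambda d\sigma^2)=O\Big(\frac{\Lambda^6\,d\min\{d,k\}}{\epsilon^2nk^4}\Big).
\]
\end{enumerate}
\end{theorem}

The two lemmas are proved in Appendix~\ref{app:lemmas}, and the theorem in Appendix~\ref{app:sketch}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Take $k=\Theta(q/\log^2n)$, small enough that both algorithms have budget $q$. Use Theorem~\ref{thm:sketch} if $d\sigma^2\le1/(nk)$, and Theorem~\ref{thm:tree} otherwise. In both cases $\alpha=O(\Lambda^4\min\{1/(nk),d\sigma^2\})$.
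\end{proof}

\begin{remark}\label{rem:cost}
Initialization takes $\tilde O(n\min\{d,k\})$ gradients, and the tables hold that many vectors. The sums in Algorithm~\ref{alg:unlearn} that range over $\D_i$ are linear or quadratic forms in $y_{t-1}-a$. Their matrices can be maintained with $O(d^2)$ operations per query, so an update never scans the dataset. No point is queried after the round in which it is deleted.
\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

The hard instance has about $\min\{q,d/q\}$ blocks of coordinates when $d\gg q$, each of dimension about $q$. In every block, half of the data points carry independent Gaussian matrices. A short burst of updates moves the optimum of one block by about $1/q$ in a random direction. The algorithm could not learn the matrices beforehand, and has no time to query them during the burst. Its squared error in that block is therefore about $1/(nq^2)$, and unlearning transfers this error to the other blocks.

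When $d\lesssim q$ there is a single block. We then use different matrices in each of about $q/d$ small regions, so that the algorithm cannot learn them all. The Lipschitz condition on the Hessian limits their norm to about $d/q$.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge3$, $1\le q\le cn$, $\epsilon\le1$ and $\delta,\beta\le1/20$. Let $\Theta$ be the unit ball, and let the data domain be infinite. Suppose that for every loss satisfying Assumption~\ref{ass:loss} with $(m,M,L,G)=(\frac12,\frac32,2,1)$, $\R_\A$ is an $(\epsilon,\delta)$-unlearning algorithm with budget $q$ and $(\A,\R_\A)$ is $(\alpha,\beta)$-accurate. Then
\[
\alpha\ge\frac{c}{n\log n}\min\Big\{\frac1q,\ \frac d{q^3},\ \frac{d^2}{q^4}\Big\}.
\]
This holds even if $\A$ makes arbitrarily many queries, the state is unbounded, deleted points may still be queried, and queries also return function values.
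\end{theorem}

This is Theorem~\ref{thm:main}(2). Its proof is in Appendix~\ref{app:lower}.

\begin{remark}
For $q\ge d$ the proof needs only accuracy. In this range, for constant $\epsilon$ and up to logarithmic factors, unlearning costs no more than tracking the minimizer with no deletion guarantee.
\end{remark}

\begin{thebibliography}{GGHM20}\small
\bibitem[BBDS12]{BBDS12} J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson--Lindenstrauss transform itself preserves differential privacy. FOCS, 2012.
\bibitem[BS80]{BS80} J. Bentley, J. Saxe. Decomposable searching problems I. \emph{J. Algorithms} 1, 1980.
\bibitem[BS16]{BS16} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem[CS23]{CS23} R. Chourasia, N. Shah. Forget unlearning: towards true data-deletion in machine learning. ICML, 2023.
\bibitem[CWCL24]{CWCL24} E. Chien, H. Wang, Z. Chen, P. Li. Certified machine unlearning via noisy stochastic gradient descent. arXiv:2403.17105.
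\bibitem[CY15]{CY15} Y. Cao, J. Yang. Towards making systems forget with machine unlearning. IEEE S\&P, 2015.
\bibitem[DCJ23]{DCJ23} N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.
\bibitem[DK26]{DK26} N. Doikov, A. Koloskova. On optimization complexity of second-order certified unlearning. arXiv:2607.20192.
\bibitem[DS01]{DS01} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces} I, 2001.
\bibitem[GGHM20]{GGHM20} C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.
\bibitem[GGVZ19]{GGVZ19} A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: data deletion in machine learning. NeurIPS, 2019.
\bibitem[Gil08]{Gil08} M. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.
\bibitem[GJN+21]{GJN21} V. Gupta, C. Jung, S. Neel, A. Roth, S. Sharifi-Malvajerdi, C. Waites. Adaptive machine unlearning. NeurIPS, 2021.
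\bibitem[GLB18]{GLB18} R. Gower, N. Le Roux, F. Bach. Tracking the gradients using the Hessian. AISTATS, 2018.
\bibitem[GRS25]{GRS25} D. Gupta, M. Razaviyayn, V. Sharan. On the inherent privacy of zeroth order projected gradient descent. arXiv:2507.05610.
\bibitem[MSDC24]{MSDC24} I. Mavrothalassitis, S. Skoulakis, L. Dadi, V. Cevher. Efficient continual finite-sum minimization. ICLR, 2024.
\bibitem[NLST17]{NLST17} L. Nguyen, J. Liu, K. Scheinberg, M. Tak\'a\v c. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
\bibitem[NRS21]{NRS21} S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: gradient-based methods for machine unlearning. ALT, 2021. Numbering follows the arXiv version of July 2020.
\bibitem[NS17]{NS17} Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.} 17, 2017.
\bibitem[Ove83]{Ove83} M. Overmars. \emph{The Design of Dynamic Data Structures}. Springer, 1983.
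\bibitem[Pin94]{Pin94} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem[Rio09]{Rio09} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22, 2009.
\bibitem[RKL26]{RKL26} M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527.
\bibitem[SAKS21]{SAKS21} A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget. NeurIPS, 2021.
\bibitem[SER18]{SER18} M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
\bibitem[SSZ14]{SSZ14} O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
\bibitem[SZZM26]{SZZM26} C. Shang, H. Zou, B. Zhu, A. Maleki. Error accumulation in second-order sequential machine unlearning. arXiv:2611.03445.
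\bibitem[UA23]{UA23} E. Ullah, R. Arora. From adaptive query release to machine unlearning. ICML, 2023.
\bibitem[UMR+21]{UMR21} E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT, 2021.
\bibitem[VLS+26]{VLS26} M. Van Waerebeke, M. Lorenzi, K. Scaman, E. M. El Mhamdi, G. Neglia. Variance-reduced $(\varepsilon,\delta)$-unlearning using forget set gradients. arXiv:2602.14938.
\end{thebibliography}

\appendix

\section{Probabilistic Tools}

For a random scalar or vector $X$, write $\norm X_{L^p}=(\E\norm X^p)^{1/p}$. Markov's inequality gives $\norm X\le e\norm X_{L^\Lambda}$ except with probability $e^{-\Lambda}$. For $p\ge2$, a standard Gaussian in $\Real^d$ has $L^p$ norm at most $\sqrt{dp}$.

\begin{lemma}[Concentration]\label{lem:conc}
Let $X_1,\dots,X_N$ be martingale differences in $\Real^d$, with sum $S$.
\begin{enumerate}
\item $\norm S\le e\,(\Lambda\sum_l\norm{X_l}_{L^\Lambda}^2)^{1/2}$, except with probability $e^{-\Lambda}$.
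\item If the $X_l$ are independent, $\norm{X_l}\le b$ and $\sum_l\E\norm{X_l}^2\le V$, then $\Pr[\norm S\ge t]\le2\exp(-t^2/(2V+2bt/3))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Real martingale differences satisfy $\norm S_{L^p}^2\le(p-1)\sum_l\norm{X_l}_{L^p}^2$ for $p\ge2$ \cite{Rio09}. Apply this to $\ip{X_l}{Z}$, where $Z$ is one independent standard Gaussian vector. Every $L^p$ norm is multiplied by the same factor, so the inequality holds for vectors too. Markov's inequality gives (1). Part (2) is Bernstein's inequality in Hilbert space \cite{Pin94}.
\end{proof}

\begin{lemma}[Gaussian Mechanism]\label{lem:mask}
Let $\epsilon\le1$ and $\delta\le1/2$. Suppose $\norm{X-X'}\le\Delta$ with probability at least $1-\delta/2$. Let $Z\sim\N(0,I)$ be independent of $(X,X')$, and let $s\ge3\Delta\sqrt{\log(2/\delta)}/\epsilon$. Then $X+sZ\approx_{\epsilon,\delta}X'+sZ$.
\end{lemma}

\begin{proof}
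Gaussians with covariance $s^2I$ and means within $\Delta$ are $(\epsilon',\delta/2)$-indistinguishable for $\epsilon'=\frac{\Delta^2}{2s^2}+\frac\Delta s\sqrt{2\log(2/\delta)}$ \cite{BS16}. Here $\epsilon'\le\epsilon$. Average over $(X,X')$ and add the failure probability.
\end{proof}

\begin{lemma}[Anti-concentration]\label{lem:anti}
If $X$ is Gaussian with any mean and covariance $\Sigma\ne0$, then $\Pr[\norm X^2\le\lambda\tr\Sigma]\le\sqrt{e\lambda}$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
For $t>0$ we have $\E e^{-t\norm X^2}\le\det(I+2t\Sigma)^{-1/2}\le(2t\tr\Sigma)^{-1/2}$. Apply Markov's inequality with $t=1/(2\lambda\tr\Sigma)$.
\end{proof}

\section{Proofs of Lemmas in Sections~\ref{sec:model} and~\ref{sec:sketch}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
The Jacobian $I-\eta\nabla^2F$ has eigenvalues in $[0,\gamma]$. Projection is nonexpansive, and $\theta^*$ is fixed by the unperturbed projected step. This gives the first two claims. Smoothness and convexity give
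\[
F(y^+)-F(\theta^*)\le\ip{\nabla F(y)}{y^+-\theta^*}+\tfrac1{2\eta}\norm{y^+-y}^2 .
\]
The optimality condition for the projection gives
\[
\ip{\nabla F(y)+b}{y^+-\theta^*}\le\tfrac1{2\eta}\big(\norm{y-\theta^*}^2-\norm{y^+-y}^2-\norm{y^+-\theta^*}^2\big).
\]
Combine these with $-\ip b{y^+-\theta^*}\le\frac\eta2\norm b^2+\frac1{2\eta}\norm{y^+-\theta^*}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
The tracker makes at most $2w$ moves within $\Theta$, each of length at most $\zeta$. So $\norm{x-a_h}\le2w\zeta=O(1/k)$ throughout.

The errors $g-\nabla F_i(x)$ and $r-\bar\rho_i(x)$ start at zero, and line 1 accounts exactly for the change of dataset. Line 3 adds $k$ martingale differences to each error, so there are at most $2wk\le4n$ in all. For $g$, each has norm at most $4M\zeta/k=O(1/(nk))$. For $r$, each has norm $O(1/(nk^2))$ by \eqref{eq:rho}. Lemma~\ref{lem:conc}(1) gives the claimed bound for $r$. It also shows that, with high probability, the error of $g$ is at most $E=O(\sqrt\Lambda/(k\sqrt n))$ in all $2w$ rounds. Assume this event.

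Let $s$ be the distance from $x$ to $\theta_i^*$ just before the move of round $i$. Put $s_0=\max\{2\eta E/(1-\gamma),\zeta/2\}$. If $s\ge s_0$, Lemma~\ref{lem:gd} gives $\norm{x+p-\theta_i^*}\le\frac{1+\gamma}2s$. Then $\norm p\le2s$, so the move covers at least a fraction $\zeta/(2s)$ of $p$. By convexity of the norm, it reduces the distance by at least $(1-\gamma)\zeta/4$. If $s<s_0$, the distance after the move is at most $s_0+\zeta$.

Choose $c_2$ so that $(1-\gamma)c_2/4\ge4L/m+2c_1$. By Lemma~\ref{lem:sens}, the distance $\ell_i$ at the end of round $i$ satisfies
\[
\ell_i\le\max\{\ell_{i-1}-2c_1/n,\ s_0+\zeta\}.
\]
The initial distance is at most $2c_1w/n$ by \eqref{eq:anchor}. After $w$ rounds and from then on, it is at most $s_0+\zeta=O(E+1/n)$. This is $O(\sqrt{\Lambda/(nk)})$ because $1\le k\le n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Discard the vectors $v_l$ that are zero. Put $\bar v_l=v_l/\norm{v_l}$ and $s_l=\ip{\xi_l}{\bar v_l}$, so that $c_l=s_l\norm{v_l}$. Take fresh independent $s_l'\sim\N(0,1)$, and let $\xi_l'=\xi_l+(s_l'-s_l)\bar v_l$. The $\xi'_l$ are independent standard Gaussian vectors, and they are independent of all the $s_l$. Define
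\[
W=\sum_lc_l\xi_l'+\Big(\sigma^2-\sum_lc_l^2\Big)^{1/2}Z\quad\text{if }\sum_lc_l^2\le\sigma^2,\qquad W=\sigma Z\quad\text{otherwise}.
\]
Given the $s_l$, the law of $W$ is $\N(0,\sigma^2I)$ in both cases. Since $\norm{\sum_lc_l^2}_{L^\Lambda}\le2\Lambda\tau^2\le\sigma^2/e$, the first case holds except with probability $e^{-\Lambda}$. In that case,
\[
S-\sum_lv_l-W=\sum_l(s_l^2-s_ls_l'-1)\,v_l .
\]
The coefficients on the right are independent and centered, with $L^\Lambda$ norm at most $2\Lambda+\Lambda+1\le4\Lambda$. By Lemma~\ref{lem:conc}(1), the sum has norm at most $4e\Lambda^{3/2}\tau$ except with probability $e^{-\Lambda}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sketch}}\label{app:sketch}

\paragraph{Budget.}
The anchor table and the two live trackers use $O(k)$ queries per round. At level $j$, one table is being built and one is in use, and an entry costs $O(T2^j)$ queries. The cost per round is therefore $O(T2^j(n/(2^jw)+1))=O(Tk)$, since $2^j\le k$. There are $O(\log n)$ levels. The loop in Algorithm~\ref{alg:unlearn} uses $O(Tk)$ queries. The total is $O(k\log^2n)$.

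\paragraph{One simulated step.}
Fix a round $i\ge1$. The datasets, anchors and matrices $A_{z,j}$ are deterministic, and the trackers never read the probes or earlier outputs. So the probes with index $t$, the batch $B_t$ and the vector $Z_t$ are independent of the tracker and of steps $1,\dots,t-1$.

Let $R=c_3\sqrt{\Lambda/(nk)}$, where $c_3\ge4\eta/(1-\gamma)$ is large enough that Lemma~\ref{lem:track} gives $\norm{x-\theta_i^*}\le R$. Condition on the tracker and on the steps before $t$. Suppose that the conclusions of Lemma~\ref{lem:track} hold, and that $y=y_{t-1}$ satisfies $\norm{y-\theta_i^*}\le R$. Then $\norm{y-x}\le2R$ and $\norm{y-a}=O(\sqrt\Lambda/k)$. We compare $Y_t$, term by term, with
\[
\nabla F_i(y)=\bar\rho_i(x)+\big(\bar\rho_i(y)-\bar\rho_i(x)\big)+\frac1n\sum_{z\in\D_i}\sum_{j=0}^JA_{z,j}(y-a).
\]
The constants in the following estimates do not depend on the constant $C$ in $\sigma$.
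\begin{itemize}
\item By Lemma~\ref{lem:track}, $r$ is within $O(\sqrt\Lambda\,\omega)$ of $\bar\rho_i(x)$.
\item The batch term is unbiased for $\bar\rho_i(y)-\bar\rho_i(x)$. By \eqref{eq:rho}, each of its $k$ summands has norm $O(\sqrt\Lambda R/k^2)$. By Lemma~\ref{lem:conc}(1), its error is $O(\Lambda^{3/2}/(k^2\sqrt n))=O(\Lambda^{3/2}\omega)$ with high probability.
\item The exact level, if there is one, contributes no error.
\item For the sketched levels, put $v_{z,j,l}=A_{z,j}(y-a)/(n2^j)$. These vectors sum to the remaining part of $\nabla F_i(y)$. Because $A_{z,j}$ is symmetric, $c_{z,j,l}=\ip{\xi_{z,j,l,t}}{v_{z,j,l}}$. There are at most $4n\min\{d,k\}$ vectors, and by \eqref{eq:A} each has norm $O(\sqrt\Lambda/(nk^2))$. So for large $C$, Lemma~\ref{lem:decouple} applies to $S_t$ with $\tau=O(\sqrt\Lambda\,\omega)$.
\end{itemize}
We obtain a vector $W_t$ with conditional law $\N(0,\sigma^2I)$ such that, with high probability,
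\begin{equation}\label{eq:step}
Y_t=\nabla F_i(y_{t-1})+W_t+b_t,\qquad\norm{b_t}\le\Delta=O(\Lambda^2\omega).
\end{equation}
If one of our two suppositions fails, let $W_t$ be a fresh $\N(0,\sigma^2I)$ vector. The conditional law of $W_t$ is then always the same, so $W_1,\dots,W_T$ are independent $\N(0,\sigma^2I)$ vectors.

\paragraph{Finite differences.}
Let $a\in\Theta$, let $a'$ be an interior point near $a$, and let $\lambda>0$ be small. Then $(\nabla f_z(a'+\lambda\xi)-\nabla f_z(a'))/\lambda$ is within $G\norm\xi(\norm{a'-a}+\lambda\norm\xi)$ of $\nabla^2f_z(a)\xi$. So two queries give each product with a vector $\xi$ to within $\nu/(1+\norm\xi)$, for any prescribed $\nu>0$.

The anchors and the tracker's $(x,g)$ use no products, and the independence used above is unaffected. Compare the computed $Y_t$ with the exact formula at the same point $y_{t-1}$. The terms other than $S_t$ change by $O(n\nu)$. So do the vector $c$ and the sum $\sum c_{z,j,l}\xi_{z,j,l,t}$. The factor $(\sigma^2-\norm c^2)_+^{1/2}$ changes by $O(\sqrt{\sigma n\nu})$, because its square is $2\sigma$-Lipschitz in $c$. With high probability $\norm{Z_t}\le e\sqrt{d\Lambda}$, and we fix $\nu$ so that the total change is then at most $\omega$. Including this change in $b_t$ preserves \eqref{eq:step}.

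\paragraph{The iterates stay near the optimum.}
For large $C$ we have $\Delta\le\sigma$. With high probability $\norm{W_t}\le e\sigma\sqrt{d\Lambda}$. Together with \eqref{eq:step} and the hypothesis $d\sigma^2\le1/(nk)$, this gives
\begin{equation}\label{eq:noise}
\norm{W_t+b_t}\le4\sigma\sqrt{d\Lambda}\le4\sqrt{\Lambda/(nk)}.
\end{equation}
By Lemma~\ref{lem:gd}, $\norm{y_t-\theta_i^*}\le\gamma R+4\eta\sqrt{\Lambda/(nk)}\le R$. Since $y_0=x$, induction shows that with high probability \eqref{eq:step} and \eqref{eq:noise} hold for every $t\le T$.

\paragraph{Unlearning.}
Run $\A(\D_i)$ with the noise vectors $W_1,\dots,W_T$, and call its secret output $\hat\theta'$. It has exactly the law of retraining. The gradient map is $\gamma$-Lipschitz and projection is nonexpansive. So with probability at least $1-\delta/2$,
\[
\norm{\hat\theta_i-\hat\theta'}\le\gamma^TD+\frac{\eta\Delta}{1-\gamma}=O(\Lambda^2\omega),
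\]
where we used $\gamma^T\le n^{-3}\le\omega$. For large $C$, Lemma~\ref{lem:mask} applies with $s=\eta\sigma$. Projection preserves indistinguishability, so $\tilde\theta_i\approx_{\epsilon,\delta}\publish(\A(\D_i))$.

\paragraph{Accuracy.}
By \eqref{eq:noise} and Lemma~\ref{lem:gd}, $\norm{y_{T-1}-\theta_i^*}\le\gamma^{T-1}D+O(\sigma\sqrt{d\Lambda})=O(\sigma\sqrt{d\Lambda})$. The published model is a projected gradient step from $y_{T-1}$ with perturbation $W_T+b_T-\sigma Z$. With high probability this perturbation also has norm $O(\sigma\sqrt{d\Lambda})$. Lemma~\ref{lem:gd} gives $F_i(\tilde\theta_i)-F_i(\theta_i^*)=O(\Lambda d\sigma^2)$, and the excess risk is at most twice this. For $i=0$ the same argument applies with $b_t=0$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Notation in this appendix is local. By taking $c$ small, we may assume that $n/q$ exceeds any absolute constant. Put $Q=1000q$ and
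\[
p=\min\Big\{Q,\Big\lfloor\frac{d-1}2\Big\rfloor\Big\},\quad B=\min\Big\{Q,\Big\lfloor\frac{d-1}{2p}\Big\rfloor\Big\},\quad K=\Big\lceil\frac Qp\Big\rceil,\quad R=\frac1{32K},\quad g=\Big\lfloor\frac n{4Q}\Big\rfloor,\quad\ell=\frac g{64n}.
\]
If $p=Q$ then $K=1$, and if $p<Q$ then $B=1$. In both cases $\ell\sqrt B\le R/8$ and $1/n\le R/8$.

\paragraph{The random loss.}
Split the coordinates of $\theta$ into one coordinate, with basis vector $\mathbf e$, and $B$ blocks $(x_b,y_b)\in\Real^p\times\Real^p$. Any remaining coordinates play no role. For $1\le h\le K$, \emph{cell} $h$ is the open ball of radius $R$ around $o_h=2hR\,\mathbf e$. The cells are disjoint and lie in $\Theta$. Fix a smooth function $\phi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. There are four kinds of points, whose names are fixed in advance.
\begin{itemize}
\item A \emph{blank} has loss $\frac12\norm\theta^2$.
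\item A \emph{driver} has loss $\frac12\norm{\theta-\mathbf e}^2$.
\item \emph{Group} $b$ consists of $g$ points with loss $\frac12\norm{\theta-v_b/64}^2$. Here $v_b$ is a uniformly random standard basis vector of the $y_b$ coordinates.
\item Each of $\lfloor n/2\rfloor$ \emph{carriers} $z$ has loss
\[
\frac12\norm\theta^2+R\sum_{h=1}^K\phi\Big(\frac{\norm{\theta-o_h}^2}{R^2}\Big)\sum_{b=1}^Bx_b^\top A_{z,h,b}\,y_b .
\]
The $p\times p$ matrices $A_{z,h,b}$ have $\N(0,s^2)$ entries, where $s^2=c_0/(p\log n)$ for a small absolute constant $c_0$.
\end{itemize}
All random choices are independent. Put $V_{h,b}=\frac Rn\sum_zA_{z,h,b}$.

In the variable $u=(\theta-o_h)/R$, the $h$th term of a carrier is $R^3\phi(\norm u^2)$ times a quadratic form of norm at most $\max_b\norm{A_{z,h,b}}$. By the product rule, its first three derivatives in $\theta$ have operator norm at most $C_\phi\max_b\norm{A_{z,h,b}}$, where $C_\phi$ is absolute. Call the loss \emph{admissible} if $\norm{A_{z,h,b}}\le1/(2C_\phi)$ and $\norm{V_{h,b}}\le R/\sqrt n$ for all $z,h,b$. An admissible loss satisfies Assumption~\ref{ass:loss} with the stated parameters.

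A standard Gaussian $p\times p$ matrix has norm above $2\sqrt p+t$ with probability at most $e^{-t^2/2}$ \cite{DS01}. Take $t=\sqrt{6\log n}$ and a union bound over at most $n^2$ matrices. For small $c_0$, the loss is admissible with probability at least $1-1/n$. On an inadmissible loss, we stop the algorithm if it fails or would exceed its budget, and let it publish $0$.

\paragraph{The update sequences.}
Start with $n$ blanks. The sequence $\mathcal U(h,b)$ inserts all carriers, then all groups other than $b$, then $\lfloor2hRn\rfloor$ drivers, and finally group $b$. We call the insertion of group $b$ the \emph{last phase}. Each insertion is followed by the deletion of a blank. There are at most $n/2+n/4+n/16<n$ insertions. The final dataset $\D^h$ has $n$ points and \emph{does not depend on $b$}.

Within distance $R/2$ of $o_h$, up to an additive constant,
\[
f_{\D^h}(\theta)=\frac12\norm{\theta-\bar u}^2+\sum_bx_b^\top V_{h,b}\,y_b,\qquad\bar u=\frac{\lfloor2hRn\rfloor}n\mathbf e+\ell\sum_bv_b .
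\]
The stationary point of this quadratic has $y_b^*=\ell(I-V_{h,b}^\top V_{h,b})^{-1}v_b$ and $x_b^*=-V_{h,b}y_b^*$. For an admissible loss it lies within $R/8$ of $\bar u$, and $\bar u$ lies within $R/4$ of $o_h$. By convexity it is therefore the minimizer $\theta^*$ of $f_{\D^h}$. Moreover,
\begin{equation}\label{eq:opt}
\norm{x_b^*+\ell V_{h,b}v_b}\le2\ell\norm{V_{h,b}}^3\le2R\ell n^{-3/2}.
\end{equation}

\paragraph{The last block is inaccurate.}
Choose $h$ and $b$ uniformly, and run $\mathcal U(h,b)$. Let $t_z$ be the number of queries to carrier $z$ in cell $h$ before the last phase. Let $P_z$ be the projection onto the span of the $y_b$ components of these queries.

Fix $b$, the loss and the coins. For every $h$, the run before the last phase is a prefix of the run on $\mathcal U(K,b)$. That run makes at most $2nq$ queries to carriers, each in at most one cell. Averaging over $h$ gives $\E\sum_zt_z\le2nq/K\le np/500$. The run before the last phase is independent of $v_b$, since no point of group $b$ has been received. So $\E\norm{P_zv_b}^2\le\E t_z/p$. The last phase makes at most $2gq\le n/2000$ queries. Therefore
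\[
\Gamma=2gq+\sum_z\big(t_z/p+\norm{P_zv_b}^2\big)
\]
has expectation at most $n/200$, and $\Gamma\le n/4$ with probability at least $0.98$.

The answer to a query to carrier $z$ in a cell $h'$ is determined by the products $A_{z,h',b'}y_{b'}$ and $A_{z,h',b'}^\top x_{b'}$ for $b'\le B$. Other queries do not involve the matrices. Condition on $h$, $b$, all $v_{b'}$, all coins (including those of $\publish$), and all these products. This fixes $\Gamma$ and the final published model.

Each product is a linear measurement of one Gaussian matrix, chosen as a function of earlier measurements. By induction on the queries, the conditional law is the same as if the measurements had been fixed in advance. So the matrices remain independent, and $A_{z,h,b}$ is distributed as a fixed matrix plus $\Pi_z'A'\Pi_z$, where $A'$ is a fresh copy. Here $\Pi_z'$ and $\Pi_z$ project onto the orthogonal complements of the $x_b$ components and of the $y_b$ components of all queries to $z$ in cell $h$.

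If $z$ is not queried in the last phase, the conditional covariance of $A_{z,h,b}v_b$ thus has trace
\[
s^2\norm{\Pi_zv_b}^2\tr\Pi_z'\ge s^2p\,\big(1-t_z/p-\norm{P_zv_b}^2\big).
\]
Sum over the carriers. When $\Gamma\le n/4$, the conditionally Gaussian vector $\ell V_{h,b}v_b$ has covariance of trace at least
\[
\frac{R^2\ell^2}{n^2}\,s^2p\,(\lfloor n/2\rfloor-\Gamma)\ge\frac{c_0R^2\ell^2}{5n\log n}=:4000\,\varrho^2 .
\]
Apply Lemma~\ref{lem:anti} with $\lambda=10^{-3}$. The block $\tilde x_b$ of the published model satisfies $\norm{\tilde x_b+\ell V_{h,b}v_b}\ge2\varrho$, except with conditional probability $0.06$. For large $n$, the right side of \eqref{eq:opt} is at most $\varrho$.

Say that a model \emph{misses} block $b$ if $\norm{x_b-x_b^*}\ge\varrho$. We have shown that, with probability at least $0.9$, the loss is admissible and the published model misses block $b$. Hence we can fix an admissible loss and a cell $h$ such that, for uniform $b$, the model published after $\mathcal U(h,b)$ misses block $b$ with probability at least $0.9$.

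\paragraph{Unlearning spreads the error.}
For every $b$, that model is $(\epsilon,\delta)$-indistinguishable from the same random variable $\theta'=\publish(\A(\D^h))$. The expected fraction of blocks that $\theta'$ misses is therefore at least $e^{-\epsilon}(0.9-\delta)>0.3$. So with probability at least $0.2>\beta$, it misses at least $B/10$ blocks. On that event, strong convexity bounds its excess risk below by $\frac14\norm{\theta'-\theta^*}^2\ge B\varrho^2/40$. Accuracy with initial dataset $\D^h$ now gives
\[
\alpha\ge\frac{B\varrho^2}{40}=\Omega\Big(\frac{BR^2}{q^2\,n\log n}\Big).
\]
If $p=Q$, then $R=1/32$ and $B=\Omega(\min\{q,d/q\})$. If $p<Q$, then $B=1$ and $R=\Omega(d/q)$. In either case the theorem follows. \qed

\end{document}
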